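# Optimal rates and computational limits for multi-label classification with non-concave macro-at-$k$ metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of confusion-tensor metrics when exactly $k$ out of $m$ labels must be predicted for every instance. The known consistency theorem for this problem needs a smooth and concave metric, which excludes macro-$F_1$, and has sample error $\tilde O(m^{5/2}/\sqrt n)$. We remove both assumptions and lower the error to $O(\sqrt{ms/n})$, where $s$ bounds $k$ and the mean number of relevant labels. This rate is minimax optimal, even for smooth concave metrics. We also determine what can be done efficiently without concavity. For a broad class of macro-averages, a polynomial-time algorithm reaches a fraction $(1-e^{-k}k^k/k!)(1-k/m)$ of the optimal utility. For macro-$F_1$ this leaves a regret of order $1/\sqrt k$, and we prove that this order cannot be improved in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

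## 1 Introduction

A tagging or recommendation system often has to return a fixed number $k$ of labels. When rare labels matter, it is natural to evaluate it by a *macro-at-$k$* metric, which scores each of the $m$ labels by a binary measure and averages the scores. The labels then compete for the same $k$ slots, so they cannot be treated separately.

Schultheis et al. (2024) gave a statistical theory for this problem. Their main result, Theorem 5.1, concerns a metric $\Psi$ that is $L$-Lipschitz, $\beta$-smooth, and concave on the confusion tensors achievable under the data distribution. Let $\varepsilon$ be the $L_1$ error of a label probability estimator. After $\kappa n$ Frank-Wolfe iterations on $n$ examples, their classifier has, with probability $1-\delta$, regret at most

$$
O(\varepsilon)+\tilde O\Big(m^2\sqrt{\tfrac{m\log m\log n+\log(1/\delta)}{n}}\Big)+\frac{8\beta m}{\kappa n+2}. \tag{1}
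$$

Two problems remain. The dependence on $m$ is severe for applications with many labels. Moreover, standard objectives such as macro-$F_1$ and macro-Jaccard are not concave, so (1) does not apply to them.

We address both. Let $s\le m$ bound $k$ and the mean number of relevant labels.

- **Arbitrary Lipschitz metrics.** Regret $O\big(L\varepsilon+L\sqrt{ms\log(1/\delta)/n}\big)$ is achievable without concavity, smoothness, or regularity of the distribution (Theorem 5.1).
- **The optimal rate.** Under exactly the assumptions of (1), the minimax sample error has order $\min\{L,\beta k\}\sqrt{ms\log(1/\delta)/n}$ (Theorems 5.1, 5.2 and 6.1). For bounded $s$, the exponent of $m$ drops from $5/2$ to $1/2$.
- **The computational cost of non-concavity.** For macro-$F_1$ at a fixed $k$, the smallest regret that can be guaranteed in time polynomial in $m$ is $\Theta(1/\sqrt k)$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorems 5.4 and 6.2).

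The main step is to show that the whole set of achievable confusion tensors can be estimated at the worst-case rate for a single tensor. One can therefore choose a target tensor on the sample, by any method, and then construct a classifier that nearly attains it on the population.

## 2 Related work

Optimization over achievable confusion matrices was developed for multi-class problems by Ramaswamy et al. (2015) and Narasimhan et al. (2015, 2022). Their efficient algorithms cover concave and ratio-of-linear metrics. Ramaswamy et al. also prove that a brute-force search is consistent for more general metrics under a continuity assumption on the distribution, with a rate for metrics that have a convexity-like property. Singh and Khim (2022) treat general confusion matrix measures in the binary case.

Without a budget, a macro-average splits into binary problems (Koyejo et al., 2015). Mohri and Zhong (2026) give surrogate-based guarantees for linear-fractional multi-label metrics. Their treatment of macro-averages also optimizes the labels independently, which a budget prevents. Budgeted prediction on a given test set is studied by Schultheis et al. (2023).

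The closest successor of (1) is the online algorithm of Kotłowski et al. (2024). Apart from the estimator error, its expected online regret is $O(Mm\log n/n)$ for metrics that are $M$-smooth in the Euclidean norm, and $O(\sqrt{\log n/n})$ without smoothness. Their main theorem assumes concavity across all confusion tensors, including those with different label priors. Theorem 6.1 shows that a fast rate for the population regret is impossible under the weaker assumption of (1). Our Algorithm 2 is a reweighted version of their method. For globally concave metrics it has sample error $O(Ms/n)$.

Several tools come from other areas. Reaching a target by online gradient steps follows Abernethy et al. (2011) and Agrawal and Devanur (2015). Our approximation algorithm follows the relaxation and rounding approach to welfare maximization (Feige, 2009). The factor $1-e^{-k}k^k/k!$ is the known constant for contention resolution under a cardinality constraint (Yan, 2011; Chekuri et al., 2014; Kashaev and Santiago, 2023). Obtaining a $\sqrt k$ hardness gap by combining copies of an instance is inspired by Charikar et al. (2011).

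## 3 Problem statement

Let $(x,y)\sim\mathbb P$ with $y\in\{0,1\}^m$, and let $\eta(x)=\mathbb E[y\mid x]$. A classifier is a measurable map $h$ into $\Delta=\{v\in[0,1]^m:\sum_jv_j=k\}$. Every $v\in\Delta$ is the mean of a random $k$-hot vector (Schultheis et al., 2024, Appendix A), so $h$ describes a randomized prediction of exactly $k$ labels.

A confusion tensor is determined by the label priors $p$ and the vector $z=(t_j,f_j)_{j\le m}$ of true and false positives:

$$
\Phi(p,z)^j=\begin{pmatrix}1-p_j-f_j&f_j\\ p_j-t_j&t_j\end{pmatrix}.
$$

For $u,v\in[0,1]^m$, put $z(u,v)=(u_jv_j,(1-u_j)v_j)_{j\le m}$ and $\mathbf c(u,v)=\Phi(u,z(u,v))$. The confusion tensor of $h$ is $\mathbf C(h)=\mathbb E\,\mathbf c(\eta(x),h(x))$. These tensors form a convex set $\mathcal C_{\mathbb P}$.

All norms are entrywise. For $v,v'\in\Delta$, the entries of $z(u,v)$ lie in $[0,1]$ and sum to $k$, and

$$
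\begin{gathered}
\|\mathbf c(u,v)-\mathbf c(u',v)\|_1=2\|u-u'\|_1,\qquad \|\mathbf c(u,v)-\mathbf c(u,v')\|_1\le4k,\\
\|\Phi(p,z)-\Phi(p',z')\|_1\le2\|p-p'\|_1+2\|z-z'\|_1.
\end{gathered}\tag{2}
$$

A *metric* is a nonnegative function $\Psi$ of $m$ binary confusion matrices. We write $\Psi(h)=\Psi(\mathbf C(h))$ and $\Psi^\star=\sup_h\Psi(h)$. The *regret* is $\Delta\Psi(h)=\Psi^\star-\Psi(h)$.

Throughout, $\Psi$ is $L$-Lipschitz in the 1-norm, so by (2) every regret is at most $4Lk$. Any normalization is part of $L$: a macro-average of 1-Lipschitz measures has $L=1/m$. We call $\Psi$ *$\beta$-smooth* if $\|\nabla\Psi(\mathbf C)-\nabla\Psi(\mathbf C')\|_\infty\le\beta\|\mathbf C-\mathbf C'\|_1$.

We condition on an estimator $\hat\eta$ with values in $[0,1]^m$, trained on separate data. Fix $s$ with $\max\{k,\mathbb E\|y\|_1\}\le s\le m$ and $\delta\in(0,1]$, and set

$$
\varepsilon=\mathbb E\|\eta(x)-\hat\eta(x)\|_1,\qquad \ell=\log(8/\delta),\qquad r=\sqrt{ms\ell/n}.
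$$

The letter $K$ denotes an absolute constant whose value may change between occurrences.

## 4 The feasible set

For $\theta\in\mathbb R^{2m}$, let $h_\theta(x)$ select the $k$ labels with the largest scores

$$
\theta_{j1}\hat\eta_j(x)+\theta_{j2}(1-\hat\eta_j(x)), \tag{3}
$$

with ties broken by index. This is the affine top-$k$ rule of Schultheis et al. (2024). It maximizes $\theta\cdot z(\hat\eta(x),v)$ over $v\in\Delta$.

Define $\tilde p=\mathbb E\hat\eta(x)$ and $\tilde z(h)=\mathbb E\,z(\hat\eta(x),h(x))$. By (2), every classifier satisfies

$$
\|\mathbf C(h)-\Phi(\tilde p,\tilde z(h))\|_1\le2\varepsilon. \tag{4}
$$

It is therefore enough to study the convex set $\mathcal Z$ of all vectors $\tilde z(h)$. For i.i.d. instances $x_1,\dots,x_n$, its empirical counterpart is the polytope

$$
\mathcal Z_n=\Big\{\frac1n\sum_{i=1}^nz(\hat\eta(x_i),v_i):v_1,\dots,v_n\in\Delta\Big\}.
$$

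The predictions $v_i$ may be chosen freely for each instance. Even so, the two sets are close.

**Theorem 4.1 (Estimation of the feasible set).** *With probability at least $1-\delta$, the Hausdorff distance $D$ between $\mathcal Z$ and $\mathcal Z_n$ in the 1-norm satisfies*

$$
D\le K\sqrt{km/n}+k\sqrt{2\log(1/\delta)/n}.
$$

*Proof (sketch, full proof in Appendix B).* The support functions of both sets are averages of the sum of the $k$ largest scores (3). This sum is an integral of $\min\{k,N\}$, where $N$ counts the scores above a level. In turn, $\min\{k,N\}$ is an $ek$-Lipschitz function of the probability that a random set of about $m/k$ labels contains such a score. For a fixed set, these events have VC dimension $O(m/k)$. Contraction gives the order $k\sqrt{m/(kn)}$. ∎

## 5 Consistent algorithms

Algorithm 1 first picks a target in $\mathcal Z_n$, and then builds a mixture of top-$k$ rules that approaches it. Once $\hat\eta$ is trained, it needs only unlabeled data.

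**Algorithm 1: Selecting and approaching a target**

*Input:* independent i.i.d. samples $x_1,\dots,x_n$ and $x_1',\dots,x_n'$.

1. Set $\hat p=\frac1n\sum_i\hat\eta(x_i)$ and $\Psi_n(z)=\Psi(\Phi(\hat p,z))$.
2. Using only the first sample, find an approximate maximizer $z^\star$ of $\Psi_n$ over $\mathcal Z_n$.
3. Set $\theta^1=0$ and $\gamma=\sqrt{m/(kn)}$.
4. For $i=1,\dots,n$, set $h^i=h_{\theta^i}$ and $z^i=z(\hat\eta(x_i'),h^i(x_i'))$. Obtain $\theta^{i+1}$ by clipping the entries of $\theta^i+\gamma(z^\star-z^i)$ to $[-1,1]$.
5. Return $\hat h=\frac1n\sum_ih^i$.

For $\rho\in[0,1]$ and $\xi\ge0$, call the target *$(\rho,\xi)$-optimal* if $\Psi_n(z^\star)\ge\rho\max_{\mathcal Z_n}\Psi_n-\xi$.

**Theorem 5.1 (Consistency for Lipschitz metrics).** *Let $\Psi$ be any $L$-Lipschitz metric. With probability at least $1-\delta$, if the target is $(\rho,\xi)$-optimal, then*

$$
\Psi(\hat h)\ge\rho\Psi^\star-\xi-KL\Big(\varepsilon+\sqrt{\frac{ms\log(8/\delta)}{n}}\Big).
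$$

*For $\xi>0$, a $(1,\xi)$-optimal target can be found in time $(2+Lm/\xi)^{O(m)}\mathrm{poly}(n)$. Taking $\xi=Lr$ gives $\Delta\Psi(\hat h)\le KL(\varepsilon+r)$.*

*Proof (sketch, full proof in Appendix C).* By Theorem 4.1, the empirical optimum is close to $\Psi^\star$, and $z^\star$ is close to $\mathcal Z$. Step 4 is online gradient ascent on the dual representation of the 1-norm, and it brings $\tilde z(\hat h)$ within $Kr$ of $z^\star$. ∎

Under the assumptions of (1), the search can be replaced by one pass over labeled data. This takes $O(nm)$ operations and $n$ gradient evaluations, whereas the $\kappa n$ iterations in (1) take $O(\kappa n^2m)$ operations.

**Algorithm 2: One-pass Frank-Wolfe**

*Input:* i.i.d. examples $(x_1,y_1),\dots,(x_n,y_n)$.

1. Pick $v^0\in\Delta$ and set $\hat{\mathbf C}_0=\mathbf c(0,v^0)$.
2. For $i=1,\dots,n$:
   - Compute $\mathbf G=\nabla\Psi(\hat{\mathbf C}_{i-1})$.
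   - Set $h^i=h_\theta$, where $\theta_{j1}=G^j_{11}-G^j_{10}$ and $\theta_{j2}=G^j_{01}-G^j_{00}$.
   - Set $\hat{\mathbf C}_i=(1-\gamma_i)\hat{\mathbf C}_{i-1}+\gamma_i\mathbf c(y_i,h^i(x_i))$, where $\gamma_i=2/(i+1)$.
3. Return $\hat h=\sum_i\frac{2i}{n(n+1)}h^i$.

**Theorem 5.2 (Smooth concave metrics).** *Let $\Psi$ be $L$-Lipschitz and $\beta$-smooth on $[0,1]^{m\times2\times2}$, and concave on $\mathcal C_{\mathbb P}$. The output of Algorithm 2 satisfies the following.*

*(a) If $n\ge m\ell/s$, then $\Delta\Psi(\hat h)\le4L\varepsilon+K\beta kr$ with probability at least $1-\delta$.*

*(b) If $\Psi$ extends to a concave function on $\mathbb R^{4m}$ whose gradient is $M$-Lipschitz in the Euclidean norm, then $\mathbb E\,\Delta\Psi(\hat h)\le8L\varepsilon+80Ms/n$.*

The proof is in Appendix D.

We now return to non-concave metrics and ask for an efficient version of step 2 in Algorithm 1.

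**Assumption 5.3.** The metric is a macro-average $\Psi=\frac1m\sum_j\psi_j(p_j,t_j,f_j)$ with $\psi_j\ge0$, and

$$
\psi_j(p,\alpha t,f')\ge\alpha\,\psi_j(p,t,f)\qquad\text{for }0\le\alpha\le1,\ 0\le f'\le f.
$$

This holds whenever each $\psi_j$ is nonnegative, concave in $t$ alone, and nonincreasing in $f$. The following measures are examples, where $p_0>0$ and $\bar p=\max\{p,p_0\}$.

| $F_1$ | Jaccard | Recall | Smoothed precision |
|---|---|---|---|
| $\frac{2t}{\bar p+t+f}$ | $\frac{t}{\bar p+f}$ | $\frac{t}{\bar p}$ | $\frac{t}{p_0+t+f}$ |

The first three equal the usual measures when all priors are at least $p_0$. All four macro-averages have $L=O(1/(mp_0))$.

**Theorem 5.4 (Efficient approximation).** *Let $\Psi$ satisfy Assumption 5.3, and put*

$$
\rho_k=1-\frac{e^{-k}k^k}{k!},\qquad\rho=\rho_k\Big(1-\frac km\Big).
$$

*A $(\rho,\xi)$-optimal target can be found with probability at least $1-\delta$, in time polynomial in $n$, $m$, $L/\xi$ and $\log(1/\delta)$. Hence Algorithm 1 achieves $\Psi(\hat h)\ge\rho\Psi^\star-KL(\varepsilon+r)$ in polynomial time, with probability at least $1-2\delta$.*

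*Proof (sketch, full proof in Appendix E).* A linear program lets each label choose a distribution over binary predictors, with the budget imposed only in expectation. We sample one predictor per label. Removing excess predictions fairly costs the factor $\rho_k$. The empty slots are then filled with the $k$ least valuable labels. ∎

For $k=1,3,5,10$, the factor $\rho_k$ is about $0.63$, $0.78$, $0.82$ and $0.87$. In general, Stirling's bound gives $\rho_k\ge1-1/\sqrt{2\pi k}$.

## 6 Lower bounds

Our first lower bound holds within the class of metrics covered by (1).

**Theorem 6.1 (Statistical lower bound).** *Let $k\le s\le m/4$, $\delta\le1/8$, and $n\ge ms\log(1/(4\delta))/(4k^2)$. For all $L,\beta>0$ there is an $L$-Lipschitz, $\beta$-smooth metric, affine on every $\mathcal C_{\mathbb P}$, with the following property. For every learner that is given $\eta$ and $n$ labeled examples, there is a distribution with $\mathbb E\|y\|_1\le s$ under which, with probability at least $\delta$,*

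$$
\Delta\Psi(\hat h)\ge\frac{\min\{L,\beta k\}}{512}\sqrt{\frac{ms\log(1/(4\delta))}{n}}.
$$

For large $n$, this matches Theorems 5.1 and 5.2(a) up to an absolute constant. The proof is in Appendix F, where we also show that a term of order $L\varepsilon$ is necessary.

The second lower bound explains why the exact search in Theorem 5.1 is not polynomial in $m$.

**Theorem 6.2 (Hardness of macro-$F_1$).** *There is an absolute constant $c_0>0$ such that the following holds for every fixed $k\ge1$, with $\Psi$ equal to macro-$F_1$. Given a number $\tau$ and a finite table of instance probabilities and marginals $\eta(x)$, with all priors at least $1/(12m)$, it is NP-hard to distinguish*

$$
\Psi^\star\ge\tau\qquad\text{from}\qquad\Psi^\star<\tau-c_0/\sqrt k.
$$

*Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no learner with training and prediction time polynomial in $m$ has regret at most $c_0/\sqrt k$ with probability $2/3$ on all such distributions, even if it is given $\eta$.*

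*Proof (sketch, full proof in Appendix G).* We construct labels for which $F_1$ rewards predicting either on a small shared region or on a large private one, and penalizes intermediate choices. These labels encode $k$ copies of a three-dimensional matching instance. The budget compares random partial sums of the covering errors in the copies with zero. A constant density of errors therefore causes an average mismatch of order $\sqrt k$ out of $k$ slots. ∎

For $m\ge k^{3/2}$, Theorem 5.4 gives macro-$F_1$ regret at most $2/\sqrt k+KL(\varepsilon+r)$. For smaller $m$, the exact search is polynomial because $k$ is fixed. Thus, unless $\mathrm{NP}=\mathrm{RP}$, the best limiting regret in polynomial time lies between $c_0/\sqrt k$ and $2/\sqrt k$.

## 7 Conclusions

Every Lipschitz confusion-tensor metric can be learned under a budget at rate $\sqrt{ms/n}$, and this rate is optimal even under the assumptions of (1). Non-concavity instead has a computational cost, which for macro-$F_1$ is a regret of order $1/\sqrt k$.

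We have not determined the leading constant in this cost. Our statistical lower bound uses label vectors that are sparse on average, and smooth metrics might admit better rates when every label vector is sparse. The algorithms have not been evaluated experimentally.

## A Results used in the proofs

Besides symmetrization and McDiarmid's inequality, we use the following published facts. The $\omega_i$ are independent uniform signs, and $\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\frac1n\sum_i\omega_if(x_i)|$.

**(A1)** A class of indicators of VC dimension at most $d$ has $\mathfrak R\le K\sqrt{d/n}$, for $d\ge1$ (Vershynin, 2018, Section 8.3).

**(A2)** If $\phi$ is $\lambda$-Lipschitz and $\phi(0)=0$, then $\mathfrak R(\phi\circ\mathcal F)\le2\lambda\mathfrak R(\mathcal F)$ (Ledoux and Talagrand, 1991, Theorem 4.12).

**(A3)** Let $d_1,\dots,d_n$ be martingale differences in a Euclidean space, with $\|d_i\|_2\le a$ and $\mathbb E[\|d_i\|_2^2\mid\text{past}]\le b$. With probability at least $1-\delta/4$,

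$$
\max_{i\le n}\|d_1+\dots+d_i\|_2\le\sqrt{2nb\ell}+a\ell.
$$

This is the Bernstein form of Pinelis (1994, Theorem 3.4).

**(A4)** For probability measures $P,Q$ and any event $E$, we have $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Section 2.4).

**(A5)** For every real vector $d$, we have $\mathbb E|\sum_i\omega_id_i|\ge\|d\|_2/\sqrt2$ (Szarek, 1976).

**(A6)** There are constants $B\ge1$ and $\zeta>0$ for which the following gap problem is NP-hard (Petrank, 1994). The input is a family $\mathcal S$ of three-element subsets of a set $U$, with each element in at most $B$ sets. In the positive case, $\mathcal S$ contains a partition of $U$. In the negative case, every pairwise disjoint subfamily leaves at least $\zeta|U|$ elements uncovered.

## B Estimation of the feasible set

*Proof of Theorem 4.1.* Let $\sigma$ and $\sigma_n$ be the support functions of $\mathcal Z$ and $\mathcal Z_n$. By duality, the distance of a point $z$ from $\mathcal Z$ is $\max_{\|\theta\|_\infty\le1}(\theta\cdot z-\sigma(\theta))$, and likewise for $\mathcal Z_n$. Hence

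$$
D=\sup_{\|\theta\|_\infty\le1}|\sigma(\theta)-\sigma_n(\theta)|. \tag{5}
$$

Let $T_\theta(x)$ be the sum of the $k$ largest scores (3). Maximizing separately for each instance gives $\sigma(\theta)=\mathbb ET_\theta(x)$ and $\sigma_n(\theta)=\frac1n\sum_iT_\theta(x_i)$.

The scores lie in $[-1,1]$. If $N_{\theta,\lambda}(x)$ counts those exceeding $\lambda$, then

$$
T_\theta(x)=-k+\int_{-1}^1\min\{k,N_{\theta,\lambda}(x)\}\,d\lambda.
$$

The $j$-th score is at most $\lambda$ exactly when $\hat\eta_j(x)$ lies in a certain closed, possibly empty, interval. For a tuple $I=(I_1,\dots,I_m)$ of closed intervals, put $N_I(x)=|\{j:\hat\eta_j(x)\notin I_j\}|$. Let $\mathcal F$ be the class of all functions $\min\{k,N_I\}$. Suprema over this class are measurable, since rational endpoints suffice. By (5) and symmetrization,

$$
\mathbb ED\le4\,\mathfrak R(\mathcal F).
$$

Define $g(N)=1-(k/(k+1))^N$. For integers $0\le N<k$,

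$$
g(N+1)-g(N)\ge\frac1k\Big(\frac{k}{k+1}\Big)^k\ge\frac1{ek}.
$$

Linear interpolation therefore gives an $ek$-Lipschitz function $\phi$ with $\phi(0)=0$ and $\phi(g(N))=\min\{k,N\}$ for all integers $N\ge0$. By (A2), $\mathfrak R(\mathcal F)\le2ek\,\mathfrak R(\mathcal G)$, where $\mathcal G$ is the class of all $g\circ N_I$.

Let $J$ contain each label independently with probability $1/(k+1)$. Then

$$
g(N_I(x))=\mathbb E_J\,\mathbf 1\{\hat\eta_j(x)\notin I_j\text{ for some }j\in J\}.
$$

For fixed $J$, these are indicators of complements of axis-parallel boxes in $|J|$ dimensions. They have VC dimension at most $2|J|$, and they vanish if $J$ is empty. Moving $\mathbb E_J$ outside the supremum and applying (A1) gives

$$
\mathfrak R(\mathcal G)\le K\,\mathbb E_J\sqrt{2|J|/n}\le K\sqrt{\frac{2m}{(k+1)n}}.
$$

Thus $\mathbb ED\le K\sqrt{km/n}$. Since $|T_\theta|\le k$, replacing one instance changes (5) by at most $2k/n$. McDiarmid's inequality completes the proof. ∎

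## C Consistency for Lipschitz metrics

*Proof of Theorem 5.1.* If $n<m\ell/s$, then $r>s\ge k$, and the bound follows from $\Delta\Psi\le4Lk$. Assume therefore that $n\ge m\ell/s$. This implies $n\ge\ell$ and $m\ell/n\le r$.

**Concentration.** Each of the following four bounds fails with probability at most $\delta/4$:

$$
\begin{gathered}
D\le Kr,\qquad\|\hat p-\tilde p\|_1\le K(\varepsilon+r),\\
\frac1n\sum_i\theta^i\cdot(\tilde z(h^i)-z^i)\le Kr,\qquad\Big\|\frac1n\sum_i(\tilde z(h^i)-z^i)\Big\|_1\le Kr.
\end{gathered}\tag{6}
$$

The first follows from Theorem 4.1, because $k\le s\le m$.

For the second, note that $\mathbb E\|\hat\eta\|_2^2\le\mathbb E\|\hat\eta\|_1\le s+\varepsilon$. Cauchy–Schwarz and (A3) give

$$
\|\hat p-\tilde p\|_1\le\sqrt{2m(s+\varepsilon)\ell/n}+m\ell/n\le\sqrt2\,r+\sqrt{2\varepsilon r}+r.
$$

For the last two, condition on the first sample and on $z^\star$. The vectors $\tilde z(h^i)-z^i$ are martingale differences with squared Euclidean norm at most $2k$. Their inner products with the predictable vectors $\theta^i$ are at most $2k$ in absolute value. So (A3) gives the bounds $Kk\sqrt{\ell/n}$ and $K\sqrt{km\ell/n}$, respectively.

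From now on, assume (6).

**Reaching the target.** Fix $\theta\in[-1,1]^{2m}$. Clipping is a Euclidean projection, and $\|z^\star-z^i\|_2^2\le2k$. Hence

$$
\|\theta^{i+1}-\theta\|_2^2\le\|\theta^i-\theta\|_2^2-2\gamma(\theta-\theta^i)\cdot(z^\star-z^i)+2k\gamma^2.
$$

Summing over $i$ yields

$$
\sum_i(\theta-\theta^i)\cdot(z^\star-z^i)\le m/\gamma+\gamma kn=2\sqrt{kmn}.
$$

By (5), we also have $\theta^i\cdot z^\star\le\sigma(\theta^i)+D=\theta^i\cdot\tilde z(h^i)+D$. Maximizing over $\theta$ now gives

$$
\Big\|z^\star-\frac1n\sum_iz^i\Big\|_1\le2\sqrt{\frac{km}n}+D+\frac1n\sum_i\theta^i\cdot(\tilde z(h^i)-z^i)\le Kr.
$$

The last bound in (6) then implies $\|z^\star-\tilde z(\hat h)\|_1\le Kr$. By (2) and (4),

$$
\Psi(\hat h)\ge\Psi_n(z^\star)-KL(\varepsilon+r).
$$

**Comparison with the optimum.** For every classifier $h$, some $z\in\mathcal Z_n$ lies within distance $D$ of $\tilde z(h)$. By (2), (4) and (6),

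$$
\max_{\mathcal Z_n}\Psi_n\ge\Psi^\star-KL(\varepsilon+r).
$$

The last two displays and the $(\rho,\xi)$-optimality of $z^\star$ prove the bound.

**Exact search.** Divide $[0,1]^{2m}$ into closed cubes of side $1/\lceil4Lm/\xi\rceil$. For each cube, a linear program finds a point of $\mathcal Z_n$ in it, if one exists. By (2), $\Psi_n$ varies by at most $\xi$ over the points of $\mathcal Z_n$ in one cube. The best point found is therefore $(1,\xi)$-optimal. ∎

## D Consistency of one-pass Frank-Wolfe

*Proof of Theorem 5.2.* We use the standard Frank-Wolfe recursion (Jaggi, 2013) and track the sampling error along it.

Let $\mathbf C^\star$ maximize $\Psi$ over the closure of $\mathcal C_{\mathbb P}$. Put $\mathbf G_i=\nabla\Psi(\hat{\mathbf C}_{i-1})$, so that $\|\mathbf G_i\|_\infty\le L$. The classifier $h^i$ maximizes $\mathbf G_i\cdot\Phi(\tilde p,\tilde z(h))$. Thus (4) gives

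$$
\mathbf G_i\cdot(\mathbf C^\star-\mathbf C(h^i))\le4L\varepsilon. \tag{7}
$$

Let $\mathbf C_0$ be the tensor of the constant classifier $v^0$, and let $\mathbf C_i=(1-\gamma_i)\mathbf C_{i-1}+\gamma_i\mathbf C(h^i)$. The weights $W_i=i(i+1)/2$ satisfy

$$
W_i(1-\gamma_i)=W_{i-1},\qquad W_i\gamma_i=i,\qquad W_i\gamma_i^2\le2.
$$

In particular, $\mathbf C_n=\mathbf C(\hat h)$.

Write $\mathbf c_i=\mathbf c(y_i,h^i(x_i))$ and $d_i=\mathbf c_i-\mathbf C(h^i)$. The $d_i$ are martingale differences with $\|d_i\|_2^2\le2m$. Only relevant or predicted labels contribute to $\mathbf c_i-\mathbf c(0,0)$, so

$$
\mathbb E[\|d_i\|_2^2\mid\text{past}]\le\mathbb E[\|\mathbf c_i-\mathbf c(0,0)\|_2^2\mid\text{past}]\le2(s+k)\le4s. \tag{8}
$$

The error $\Xi_i=\hat{\mathbf C}_i-\mathbf C_i$ satisfies $\|\Xi_0\|_1\le2s$, and $\Xi_i=W_i^{-1}\sum_{a\le i}a\,d_a$ for $i\ge1$.

**Part (a).** Put $R_i=\Psi^\star-\Psi(\mathbf C_i)$. Concavity on $\mathcal C_{\mathbb P}$ gives $\nabla\Psi(\mathbf C_{i-1})\cdot(\mathbf C^\star-\mathbf C_{i-1})\ge R_{i-1}$. The set $\mathcal C_{\mathbb P}$ has diameter at most $4k$, so (7) and smoothness give

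$$
\nabla\Psi(\mathbf C_{i-1})\cdot(\mathbf C^\star-\mathbf C(h^i))\le4L\varepsilon+4\beta k\|\Xi_{i-1}\|_1.
$$

Applying smoothness to the step from $\mathbf C_{i-1}$ to $\mathbf C_i$, we obtain

$$
R_i\le(1-\gamma_i)R_{i-1}+\gamma_i\big(4L\varepsilon+4\beta k\|\Xi_{i-1}\|_1\big)+8\beta k^2\gamma_i^2.
$$

Let $S=\max_{i\le n}\|d_1+\dots+d_i\|_1$. Summation by parts gives $\|\sum_{a\le i}a\,d_a\|_1\le2iS$. Hence $i\|\Xi_{i-1}\|_1\le4S$ for $i\ge2$. Multiplying the recursion by $W_i$ and summing,

$$
R_n\le4L\varepsilon+\frac{4\beta k(2s+4nS)+16\beta k^2n}{W_n}.
$$

By (A3) and (8), with probability at least $1-\delta$,

$$
S\le2\sqrt m\big(\sqrt{8ns\ell}+\sqrt{2m}\,\ell\big)\le Knr.
$$

Since $k\le s\le nr$, part (a) follows.

**Part (b).** Put $\hat R_i=\Psi^\star-\mathbb E\Psi(\hat{\mathbf C}_i)$. Global concavity and (7) give

$$
\mathbb E[\mathbf G_i\cdot(\mathbf c_i-\hat{\mathbf C}_{i-1})]\ge\hat R_{i-1}-4L\varepsilon.
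$$

By (8) and convexity of the squared norm, $\mathbb E\|\mathbf c_i-\hat{\mathbf C}_{i-1}\|_2^2\le16s$. Smoothness therefore implies

$$
\hat R_i\le(1-\gamma_i)\hat R_{i-1}+4L\varepsilon\gamma_i+8Ms\gamma_i^2.
$$

Summing as before gives $\hat R_n\le4L\varepsilon+32Ms/n$.

It remains to pass from $\hat{\mathbf C}_n$ to $\mathbf C_n$. Let $\mathbf H=\nabla\Psi(\mathbf C_n)-\nabla\Psi(\mathbf C^\star)$. The standard inequality for smooth concave functions on the whole space, followed by first-order optimality of $\mathbf C^\star$, gives

$$
\frac{\|\mathbf H\|_2^2}{2M}\le\Psi^\star+\nabla\Psi(\mathbf C^\star)\cdot(\mathbf C_n-\mathbf C^\star)-\Psi(\mathbf C_n)\le R_n.
$$

Moreover, $\mathbb E\,\Xi_n=0$ and $\mathbb E\|\Xi_n\|_2^2\le4sW_n^{-2}\sum_ii^2\le8s/n$. By concavity,

$$
\mathbb E[\Psi(\hat{\mathbf C}_n)-\Psi(\mathbf C_n)]\le\mathbb E[\mathbf H\cdot\Xi_n]\le\frac{\mathbb E\|\mathbf H\|_2^2}{4M}+M\,\mathbb E\|\Xi_n\|_2^2\le\frac{\mathbb ER_n}2+\frac{8Ms}n.
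$$

The left side equals $\mathbb ER_n-\hat R_n$. Rearranging proves (b). ∎

## E Approximation for macro-averages

*Proof of Theorem 5.4.* Describe the predictions of label $j$ on the sample by a column $v\in[0,1]^n$. Define

$$
z_j(v)=(t_j(v),f_j(v))=\frac1n\sum_iv_i\big(\hat\eta_j(x_i),1-\hat\eta_j(x_i)\big),\qquad g_j(v)=\frac1m\psi_j(\hat p_j,z_j(v)).
$$

By (2), $|g_j(v)-g_j(v')|\le2L\|z_j(v)-z_j(v')\|_1$. We must maximize $\sum_jg_j(V_j)$ over matrices $V$ with columns $V_j$ and all rows in $\Delta$. Call the maximum $\mathrm{OPT}$.

### E.1 The relaxation

Cover $[0,1]^2$ by a grid of closed squares $Q$ of side $1/q$, where $q=\lceil24Lm/\xi\rceil$. For each pair $(j,Q)$, use linear programming to find $v\in[0,1]^n$ with $z_j(v)\in Q$, and set $a_{jQ}=g_j(v)$. Discard the pair if there is no such $v$. Every column mapped into $Q$ has value within $4L/q$ of $a_{jQ}$.

Now maximize $\sum_{j,Q}w_{jQ}a_{jQ}$ over $w_{jQ}\ge0$ and $u^{jQ}\in\mathbb R^n$, subject to

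$$
\sum_Qw_{jQ}=1,\qquad0\le u_i^{jQ}\le w_{jQ},\qquad z_j(u^{jQ})\in w_{jQ}Q,\qquad\sum_{j,Q}u^{jQ}_i=k.
$$

This is a linear program of polynomial size. Placing each column of an optimal matrix in one square shows that its value is at least $\mathrm{OPT}-4Lm/q$.

Independently for each $j$, draw $Q_j$ with probabilities $w_{jQ}$, and set $V_j=u^{jQ_j}/w_{jQ_j}$. The columns are independent, every row sum has mean $k$, and

$$
\mathbb E\sum_jg_j(V_j)\ge\mathrm{OPT}-8Lm/q\ge\mathrm{OPT}-\xi/3. \tag{9}
$$

### E.2 Removing excess predictions

The next lemma is a fractional form of contention resolution. We include a proof by Poissonization.

**Lemma E.1.** *There is a matrix $V'$, determined by $Q_1,\dots,Q_m$, with row sums at most $k$, such that $0\le V'_{ij}\le V_{ij}$ and $\mathbb E[V'_{ij}\mid Q_j]=\rho_kV_{ij}$.*

*Proof.* Fix a row $i$ and put $\mu_j=\mathbb EV_{ij}$. Labels with $\mu_j=0$ can be ignored.

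Given the squares, perform the following experiment independently for each $j$. Draw $b_j\sim\mathrm{Bernoulli}(V_{ij})$. If $b_j=0$, set $N_j=0$. If $b_j=1$, set $N_j=a$ with probability $e^{-\mu_j}\mu_j^{a-1}/a!$ for each $a\ge1$, and $N_j=0$ otherwise. These probabilities sum to $(1-e^{-\mu_j})/\mu_j\le1$, and $\mathbb E[N_j\mid b_j=1]=1$.

Unconditionally, the $N_j$ are independent Poisson variables with means $\mu_j$. Their sum $N$ is Poisson with mean $k$. Define

$$
A_j=\frac{kN_j}{\max\{k,N\}},\qquad V'_{ij}=\mathbb E[A_j\mid Q_1,\dots,Q_m].
$$

Since $A_j\le N_j$ and $\sum_jA_j\le k$, the claimed inequalities hold. Because $\mathbb E[N_j\mid N]=N\mu_j/k$,

$$
\mathbb EA_j=\frac{\mu_j}k\,\mathbb E\min\{N,k\}=\rho_k\mu_j.
$$

Here we used the telescoping sum $\mathbb E(k-N)_+=e^{-k}k^k/(k-1)!$. It follows that $\mathbb E[A_j\mid b_j=1]=\rho_k$. Given $b_j$, the variable $A_j$ is independent of $Q_j$. Hence $\mathbb E[A_j\mid Q_j]=\rho_kV_{ij}$. ∎

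Passing from $V_j$ to $V_j'$ increases neither $t_j$ nor $f_j$. If $t_j(V_j)>0$, Assumption 5.3 gives

$$
g_j(V_j')\ge\frac{t_j(V'_j)}{t_j(V_j)}\,g_j(V_j),
$$

and the ratio has conditional mean $\rho_k$ given $Q_j$. If $t_j(V_j)=0$, the assumption with $\alpha=1$ gives $g_j(V'_j)\ge g_j(V_j)$. Therefore

$$
\mathbb E\sum_jg_j(V'_j)\ge\rho_k\,\mathbb E\sum_jg_j(V_j). \tag{10}
$$

The entries of $V'$ can be approximated from below, by nonnegative numbers, to accuracy $\nu=\xi/(6Lm)$ in polynomial time. Indeed, $A_j\le k$ and the conditional mean of $N$ is at most $m$. Dropping the event $N>2km/\nu$ thus costs at most $\nu/2$, and the remaining expectation is a convolution of polynomial size. Using these approximations loses at most $2Lm\nu=\xi/3$.

### E.3 Filling the budget

Take the $k$ labels with the smallest current values $g_j$. In each row, raise their entries until the row sum is $k$. This is possible because setting all of them to one would give a sum of at least $k$.

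The other columns are unchanged and all values are nonnegative, so at least a fraction $1-k/m$ of the total remains. By (9) and (10), the resulting feasible matrix has a value $Y$ with $\mathbb EY\ge\rho\,\mathrm{OPT}-2\xi/3$.

By (2), $0\le\mathrm{OPT}-Y\le4Lk$. Markov's inequality, applied to $\mathrm{OPT}-Y$, shows that $Y\ge\mathbb EY-\xi/3$ with probability at least $\xi/(12Lk+\xi)$. The best of $\lceil(1+12Lk/\xi)\ell\rceil$ independent roundings is therefore $(\rho,\xi)$-optimal with probability at least $1-\delta$.

The last claim of the theorem follows from Theorem 5.1 with $\xi=Lr$. ∎

## F The statistical lower bound

*Proof of Theorem 6.1.* Put $\Lambda=\min\{L,\beta k\}$, and define

$$
T_1=\sum_{j\le k}C^j_{11},\qquad T_2=\sum_{k<j\le2k}C^j_{11},\qquad P=\sum_{j>2k}(C^j_{10}+C^j_{11}),
$$

$$
\Psi(\mathbf C)=\frac\Lambda2\Big[T_1+T_2+(T_1-T_2)\sin\frac{P-s/2}{k}\Big].
$$

On the unit cube, $\Psi\ge0$. Its first partial derivatives are bounded by $\Lambda$, and its second by $\Lambda/(2k)$. So it is $L$-Lipschitz and $\beta$-smooth. Since $P$ depends only on the priors, $\Psi$ is affine on every $\mathcal C_{\mathbb P}$. It also never decreases when a prediction error is corrected.

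**Two distributions.** Let $x\in\{0,1\}$. The first $2k$ labels are independent $\mathrm{Bernoulli}(1/8)$ variables, independent of $x$. The other $m'=m-2k\ge m/2$ labels all equal $x$. Set

$$
\alpha=\frac18\sqrt{\frac{ms\log(1/(4\delta))}{n}}\le\frac k4,\qquad\mathbb P_\pm(x=1)=\pi_\pm=\frac{s/2\pm\alpha}{m'}.
$$

Both distributions have the same $\eta$. Both satisfy $\mathbb E\|y\|_1=k/4+s/2\pm\alpha\le s$. Since $s/(4m')\le\pi_\pm\le1/2$,

$$
\mathrm{KL}(\mathbb P_+^n\|\mathbb P_-^n)\le\frac{n(\pi_+-\pi_-)^2}{\pi_-(1-\pi_-)}\le\frac{64n\alpha^2}{ms}=\log\frac1{4\delta}.
$$

**Regret.** Let $H_1(x)$ and $H_2(x)$ be the sums of $\hat h_j(x)$ over the first and second group of $k$ labels. Then $H_1+H_2\le k$. Put $a=\sin(\alpha/k)\ge\alpha/(2k)$.

Under $\mathbb P_+$ it is optimal always to predict the first group, and

$$
\Delta\Psi(\hat h)=\frac\Lambda{16}\,\mathbb E_x\big[(1+a)(k-H_1)-(1-a)H_2\big]\ge\frac{\Lambda a}8\,\mathbb E_x[k-H_1].
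$$

On the event $E=\{H_1(0)\le k/2\}$, this is at least $\Lambda ak/32\ge\Lambda\alpha/64$. On $E^c$ we have $H_2(0)\le k/2$, and by symmetry the same bound holds under $\mathbb P_-$.

By (A4), $\mathbb P_+^n(E)+\mathbb P_-^n(E^c)\ge2\delta$, also for randomized learners. One of the two probabilities is therefore at least $\delta$. ∎

**The estimator term.** Let $m\ge2k$, $\varepsilon\le k$ and $\Psi=L\sum_jC^j_{11}$. Take $x$ uniform on $2n$ points, each with an independent random sign $\omega_x$. Give the first two groups of $k$ labels the marginals $\frac12\pm\omega_x\varepsilon/(2k)$, and give all other labels marginal zero.

The estimator equal to $1/2$ on the two groups and zero elsewhere has error $\varepsilon$. A learner given this estimator and $n$ examples has no information about at least half of the signs. At each such point it obtains at most $k/2$ true positives in expectation, while the optimum obtains $(k+\varepsilon)/2$. Its expected regret is thus at least $L\varepsilon/4$ for some choice of signs.

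## G Hardness of macro-$F_1$

*Proof of Theorem 6.2.* Take an instance $(U,\mathcal S)$ of (A6). Since $k$ is fixed, we may assume $|U|>648B\sqrt k/\zeta$.

In the negative case, every subfamily of $\mathcal S$ has at least $\zeta|U|/(4B)$ elements that are not covered exactly once. To see this, suppose there are $\nu$ such elements. Delete all sets containing an element covered more than once. At most $B\nu$ sets are deleted. The remaining sets are disjoint and leave at most $\nu+3B\nu\le4B\nu$ elements uncovered.

### G.1 The distribution

We specify a finite measure on instances. Normalizing it does not change $F_1=2t/(p+t+f)$.

The *shared* instances are the pairs $(e,w)\in U\times\{0,1\}^k$, each of mass $2^{-k}$. There are three kinds of labels, and all unspecified marginals are zero.

- **Choice labels** $(c,S)$, for $1\le c\le k$ and $S\in\mathcal S$. The marginal is $1$ on the region $S\times\{w:w_c=1\}$, which has mass $3/2$. It is $1/4$ on an additional *private* instance of mass $6$, created for this label.
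- **Anchor labels** $(c,e)$, for $1\le c\le k$ and $e\in U$. The marginal is $1$ on the region $\{e\}\times\{w:w_c=0\}$, which has mass $1/2$.
- **Filler labels.** There are $k$ of them, with marginal $1$ everywhere.

Thus $m=k(|\mathcal S|+|U|+1)\le3Bk|U|$. The total mass is at most $6m$, and every label has positive mass at least $1/2$. All priors are therefore at least $1/(12m)$. Define $\tau$ by

$$
m\tau=k\Big(\frac{|\mathcal S|}3+\frac{10|U|}9\Big).
$$

### G.2 The positive case

Fix a partition of $U$ contained in $\mathcal S$. If $S$ belongs to it, predict $(c,S)$ exactly on its shared region, which gives $F_1=2/3$. Otherwise predict $(c,S)$ only on its private instance, which gives $F_1=1/3$. Predict every anchor exactly on its region, which gives $F_1=1$.

Every shared instance receives exactly $k$ labels. Complete the private instances with fillers. The partition has $|U|/3$ sets, so the scores of the choice and anchor labels sum to $m\tau$. Hence $\Psi^\star\ge\tau$.

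### G.3 The negative case

Fix any classifier $h$. For a choice or anchor label $j$, let $u_j\in[0,1]$ be the average of $h_j$ over its shared region. Predictions where the marginal is zero can only lower $F_1$.

**Bounds for single labels.** Consider a choice label with average $u$, predicted with probability $b$ on its private instance. Its score is at most $2(u+b)/(2+u+4b)$. This expression is monotone in $b$, so it is largest at $b=0$ or $b=1$. For these two cases,

$$
\frac{1+u}3-\frac{2u}{2+u}=\frac{(1-u)(2-u)}{3(2+u)}\ge\frac{1-u}9,\qquad\frac{1+u}3-\frac{2(1+u)}{6+u}=\frac{u(1+u)}{3(6+u)}\ge\frac u{18}.
$$

A choice label therefore satisfies

$$
F_1\le\frac13+\frac u3-\frac{\min\{u,1-u\}}{18}. \tag{11}
$$

An anchor label satisfies

$$
F_1\le\frac{2u}{1+u}\le\frac{1+u}2=\frac89+\frac u9-\frac7{18}(1-u). \tag{12}
$$

**Summing over labels.** For a shared instance $x$, let $\lambda(x)\le k$ be the sum of $h_j(x)$ over the choice and anchor labels whose regions contain $x$. Integrals below are over the shared instances, whose total mass is $|U|$. We have

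$$
\frac29\int\lambda=\sum_{\rm choice}\frac{u_j}3+\sum_{\rm anchor}\frac{u_j}9.
$$

The fillers contribute at most $k$ in total. Summing (11) and (12) gives $m\Psi(h)\le m\tau+k-\Pi$, where

$$
\Pi=\frac29\int(k-\lambda)+\frac1{18}\sum_{\rm choice}\min\{u_j,1-u_j\}+\frac7{18}\sum_{\rm anchor}(1-u_j).
$$

**Rounding.** Call a choice label *active* if $u_j\ge1/2$, and call every anchor active. Let $\bar\lambda(x)$ count the active labels whose regions contain $x$. Then

$$
\int|\bar\lambda-\lambda|\le\frac32\sum_{\rm choice}\min\{u_j,1-u_j\}+\frac12\sum_{\rm anchor}(1-u_j).
$$

By the triangle inequality, $\Pi\ge\frac1{27}\int|\bar\lambda-k|$.

Let $d_c(e)$ be the number of active labels $(c,S)$ with $e\in S$, minus one. By construction,

$$
\bar\lambda(e,w)-k=\sum_{c=1}^kw_c\,d_c(e).
$$

Let $\nu(e)\le k$ count the nonzero integers among $d_1(e),\dots,d_k(e)$. Write $w_c=(1+\omega_c)/2$. Adding a constant to a symmetric random variable cannot reduce its mean absolute value, so (A5) gives

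$$
\mathbb E_w|\bar\lambda(e,w)-k|\ge\frac12\,\mathbb E\Big|\sum_c\omega_cd_c(e)\Big|\ge\frac{\sqrt{\nu(e)}}{2\sqrt2}\ge\frac{\nu(e)}{3\sqrt k}.
$$

Apply the observation at the start of the proof to the active sets of each copy $c$. It gives $\sum_e\nu(e)\ge k\zeta|U|/(4B)$, and hence

$$
\Pi\ge\frac{\zeta\sqrt k\,|U|}{324B}.
$$

By our assumption on $|U|$, the right side exceeds $2k$. Using $m\le3Bk|U|$, we conclude that every classifier satisfies

$$
\Psi(h)\le\tau-\frac{\zeta}{1944B^2\sqrt k}.
$$

This proves the gap with $c_0=\zeta/(2000B^2)$.

### G.4 Consequence for learning

For fixed $k$, the distribution has an explicit description of size polynomial in $m$. Given a learner as in the theorem, simulate its examples, evaluate its classifier on the whole instance space, and accept if $\Psi(\hat h)\ge\tau-c_0/\sqrt k$. This procedure never accepts in the negative case, and accepts with constant probability in the positive case. By (A6), it would imply $\mathrm{NP}=\mathrm{RP}$. ∎
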